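# An Asymptotically Sharp $\sqrt{(\pi/2)\ln W}$ Competitive Ratio for Small-Item Online Knapsack with Known Total Weight and Log-Concave Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

In the online knapsack problem with small items and value-to-weight ratios in $[L,U]$, the Lambert-W guarantee obtained from knowing the total weight $W$ improves the classical ratio $\ln(U/L)+1$ only by a lower-order term. We show that the same information is worth much more when the demand curve of the instance is log-concave. The curve remains unknown and the arrival order remains adversarial. For small items and randomized algorithms, with no bounds $L$ and $U$, the optimal competitive ratio is then $\sqrt{(\pi/2)\ln W}\pm O(\ln\ln W)$. If $W$ is only an upper bound on the total weight, the optimal ratio is $\ln W\pm O(\ln\ln W)$. Both results follow from one formula, which covers every interval prediction of the total weight and every $U/L$. The formula is attained by the Descending Price Algorithm (DPA). We also show that the leading-order advantage of knowing $W$ disappears for heavier-tailed regular demand. Finally, the same square-root law, with $W=n/k$, governs the selection of $k$ out of $n$ adversarially ordered i.i.d. values from an unknown distribution with monotone hazard rate.

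## Introduction

In the online knapsack problem, items arrive one at a time, and each must be packed into a knapsack of capacity 1 or lost. Item $i$ has value $v_i$, weight $w_i$ and *density* $p_i=v_i/w_i$. If the items are small and their densities lie in $[L,U]$, the optimal competitive ratio is $1+\ln\theta$, where $\theta=U/L$ (Zhou, Chakrabarty, and Lukose 2008).

Wu, Bao, and Zhou (2025) asked how far knowledge of the total weight $W$ can push below this barrier. They obtained the ratio
$$1+\mathcal W\big((\theta-1)/e\big)=\ln\theta-\ln\ln\theta+o(1),$$
where $\mathcal W$ is the Lambert function. This is the best bound valid for all $W$, and it leaves the leading term unchanged. Moreover, their gain from a predicted total weight is lost once the prediction error reaches the capacity.

The obstacle is padding. An adversary can raise the densities for as long as it likes, and then reach the announced total with items of density $L$. Pricing theory usually excludes such markets by assuming that demand is log-concave in the price, which is the monotone hazard rate (MHR) condition. Uniform, exponential, truncated normal and truncated logistic valuations all satisfy it (Bagnoli and Bergstrom 2005). We impose this condition on the set of items as a whole, leave their order to the adversary, and ask what the total weight is then worth. Two settings illustrate the model.

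1. **Selling a limited resource.** A provider can forecast the size of its market and expects a conventional demand curve. It does not know the scale of the valuations, and early customers need not resemble late ones.
2. **Selection without a prior.** A decision maker may keep $k$ of $n$ values drawn independently from an unknown MHR distribution. Someone who has seen the values chooses their order.

Our main result concerns randomized algorithms, small items and log-concave demand. Suppose the algorithm knows that $W\in[W_1,W_2]$, where $W_1\ge1$ and $W_2\ge16$. Then the optimal competitive ratio is
$$\int_0^{\ln\theta}\exp\left(-\frac{\big((x-\ln(W_2/W_1))^+\big)^2}{2(1+\ln W_1)}\right)dx\ \pm\ O(\ln\ln W_2).\tag{1}$$
Here $\theta=\infty$ is allowed, and in that case (1) has the following leading terms.

| Information about the total weight | Optimal ratio under log-concave demand |
|---|---|
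| $W\le W_2$ | $\ln W_2$ |
| $W_1\le W\le W_2$ | $\ln(W_2/W_1)+\sqrt{(\pi/2)\ln W_1}$ |
| $W$ known | $\sqrt{(\pi/2)\ln W}$ |

Knowing the total weight therefore gives a quadratic improvement. A forecast within a factor $\exp(o(\sqrt{\ln W}))$ is asymptotically as good as the exact value. The shape assumption matters as well: without it, the ratio for $\theta=\infty$ is at least $W$ whenever $W$ is an integer (El-Yaniv et al. 2001).

We prove (1) through a general upper bound for DPA and a general martingale lower bound. We then apply these tools to predictions of unknown quality, to heavier tails, and to sampled values. Our results are asymptotic. We do not determine the $O(\ln\ln W)$ term, which can dominate for moderate $W$.

## Literature Review

El-Yaniv et al. (2001) solved one-way trading with a known number $n$ of prices. Their optimal ratio tends to $n$ as $\theta\to\infty$, which gives the lower bound of $W$ quoted above when the items form $W$ blocks of unit weight. Lorenz, Panagiotou, and Steger (2009) studied the $k$-unit version. Wang et al. (2025) studied known, announced and predicted horizons under rate limits. Together with Wu, Bao, and Zhou (2025), these are the closest works to ours. None restricts the shape of demand.

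Unknown distributions have mostly been studied when the arrival sequence itself is i.i.d. Correa et al. (2019) showed that the optimal single-choice ratio is then $e$, and Babaioff et al. (2011) studied posted prices under an MHR assumption. Azar, Kleinberg, and Weinberg (2014) allow adversarial order but give the algorithm samples in advance. Our algorithm has neither samples nor a representative prefix.

We use several known ideas. Drawing a threshold on a logarithmic scale is standard in online search (El-Yaniv et al. 2001). Comparing an MHR distribution with an exponential goes back to Barlow and Marshall (1964). Hill and Kertz (1983) used martingales as hard inputs for stopping problems. Our lower bound additionally has to make every outcome of the martingale a log-concave instance of admissible total weight.

### Learning-Augmented Online Algorithms

We use consistency and robustness in the sense of Lykouris and Vassilvitskii (2021). Earlier forms of side information include bounds on the demand at each density (Lan et al. 2008; Im et al. 2021), convex sets of demand vectors (Golrezaei, Jaillet, and Zhou 2023), and the lowest density packed by the optimum (Daneshvaramoli et al. 2024). All of these describe the values, whereas our information is invariant under rescaling them. For i.i.d. requests and a horizon in $[\tau_1,\tau_2]$, Balseiro, Kroer, and Kumar (2023) obtain a near-optimal ratio of order $\ln(\tau_2/\tau_1)$. A similar term appears in (1).

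## Problem Formulation

An instance is a finite sequence of items with $w_i\in(0,1]$ and $p_i\in[L,U]$. The case $\theta=\infty$ means that $L=0$ and $U=\infty$. Its total weight is $W=\sum_iw_i$, and its *demand curve* is
$$D(p)=\sum_{i:\,p_i\ge p}w_i .$$
For a set $S$ of items, let $w(S)$ be its weight and $\mathrm{OPT}(S)$ its best fractional packing value. For the whole instance,
$$\mathrm{OPT}=\int_0^\infty\min\{1,D(p)\}\,dp,\tag{2}$$
and we assume that $\mathrm{OPT}>0$.

The algorithm observes $(v_i,w_i)$ on arrival and may randomize. The adversary does not see its coins. The competitive ratio on a class of instances is the supremum of $\mathrm{OPT}/\mathbb E[\mathrm{ALG}]$. Our lower bounds use arbitrarily small items, so they also hold against the integral optimum.

The demand curve of a finite instance is a step function, so we allow for rounding.

**Definition 1.** For $\varepsilon\in(0,1]$, an instance is *$\varepsilon$-log-concave* if all weights are at most $\varepsilon$ and there is a nonincreasing log-concave function $\bar D$ on $[0,\infty)$ with
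$$\bar D(0)=W,\qquad \bar D-\varepsilon\le D\le\bar D .$$

The algorithm does not know $\bar D$. It knows $L$, $U$ and an interval $[W_1,W_2]$ containing $W$, with $W_1\ge1$ and $W_2\ge16$. We write
$$\Lambda=1+\ln W,\qquad \Lambda_j=1+\ln W_j,\qquad r=\ln(W_2/W_1).$$
Our bounds are expressed through
$$\Phi(\gamma,H)=\int_0^H\exp\Big(-\int_0^x\gamma(s)\,ds\Big)dx,\qquad F(\kappa,r,H)=\int_0^H e^{-((x-r)^+)^2/(2\kappa)}\,dx .$$
The integral in (1) is $F(\Lambda_1,r,\ln\theta)$. For $r\ge0$, we have $F(\kappa,r,\infty)=r+\sqrt{\pi\kappa/2}$.

The integrand of $F$ lies in $[0,1]$ and is monotone in $x$ and in $\kappa$. Hence $F$ is 1-Lipschitz in $r$ and in $H$, and $\sqrt{\pi/2}$-Lipschitz in $\sqrt\kappa$. Constants in $O(\cdot)$ are absolute unless a subscript indicates otherwise.

## Descending Price Algorithm (DPA)

DPA uses the weight that has already passed as a clock. Suppose that demand is log-concave and a fraction $e^{-s}$ of the total weight has arrived. The items seen so far cannot all be very cheap, so they determine OPT within a factor of about $e^s\ln W$. Meanwhile, enough items remain to fill the knapsack at a density of about $(s/\ln W)\,\mathrm{OPT}$. Waiting improves the estimate but lowers this fallback. The two losses, roughly $s$ and $(\ln W)/s$, balance at $s\approx\sqrt{\ln W}$.

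The following definition isolates these two facts.

**Definition 2.** Let $b,\gamma:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\gamma(0)=0$. An instance *fits* $(b,\gamma)$ if:

1. $\mathrm{OPT}(S)\ge b(w(S))\,\mathrm{OPT}$ for every set $S$ of items.
2. For every $x$ with $\gamma(x)>0$, there is $\tau\ge0$ such that $b(\tau)\gamma(x)\ge e^{-x}$ and $D(\gamma(x)\,\mathrm{OPT})\ge\tau+2$.

Suppose that $\Phi=\Phi(\gamma,\ln\theta)$ is finite, and set
$$\Delta=\ln(\Phi+3),\qquad h=\frac{\gamma}{1+\gamma},\qquad a(x)=\exp\Big(-\int_0^{x^+}h(s)\,ds\Big).$$
DPA draws one random offset $X$. It equals 0 with probability $1/C$, and otherwise has probability density $a(x-2\Delta)/C$ on $(0,\ln\theta+\Delta)$. Here $C$ is the normalizing constant.

**Algorithm 1: Descending Price Algorithm (DPA)**

1. Draw $X$ and set $\phi_0=Ue^{-X}$.
2. Before item $i$ arrives, let $t_i$ be the weight of the first $i-1$ items, and let $V_i$ be their fractional optimum.
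3. If $b(t_i)=0$, set $\phi_i=\phi_{i-1}$. Otherwise set
$$\phi_i=\min\Big\{\phi_{i-1},\ V_i\max\big\{e^{-X}/b(t_i),\ \gamma(X)\big\}\Big\}.$$
4. If $p_i\ge\phi_i$, accept as much of item $i$ as fits. Return to step 2 for the next item.

The quantity $V_i/b(t_i)$ is an upper bound on OPT. DPA charges a random fraction of the best such bound, and stops lowering the price once it reaches the fallback level. It cuts at most one item, and Theorem 1 also covers the case where cutting is forbidden.

### Competitive Analysis of DPA

**Theorem 1 (General Upper Bound).** *Suppose $\Phi=\Phi(\gamma,\ln\theta)<\infty$. On instances that fit $(b,\gamma)$, DPA has competitive ratio at most*
$$c=\Phi+2\ln(\Phi+3)+5.$$
*For indivisible items, it can be implemented with ratio $c$ if all weights equal $1/k$ for an integer $k$, with ratio $c/(1-\varepsilon)$ if all weights are at most $\varepsilon<1$, and with ratio $2c$ in general.*

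All proofs are in the Appendix. To apply Theorem 1, we need only one consequence of log-concavity.

**Lemma 1.** *Every $\varepsilon$-log-concave instance with $W\ge1$ satisfies $D(y\,\mathrm{OPT})\ge We^{-\Lambda y}-1$ for all $y\ge0$.*

The next lemma shows that DPA tolerates a much larger additive deviation from this exponential curve.

**Lemma 2.** *There is an absolute constant $W_0$ with the following property. Let $W_1\ge W_0$, and let $\kappa_j\in[\Lambda_j,2\Lambda_j]$ for $j=1,2$. Then there is a pair $(b,\gamma)$ with $c\le F(\kappa_1,r,\ln\theta)+O(\ln\Lambda_2)$ that is fitted by every instance with $W\le W_2$ and*
$$D(y\,\mathrm{OPT})\ge\max\{W_1e^{-\kappa_1y},\ W-W_2\kappa_2y\}-W_1^{2/3}\qquad\text{for all }y\in[0,1].\tag{3}$$

**Theorem 2 (Competitive Ratio Upper Bound).** *On $\varepsilon$-log-concave instances with indivisible items and $W\in[W_1,W_2]$, there is a randomized algorithm with competitive ratio at most*
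$$\min\Big\{2,\frac1{1-\varepsilon}\Big\}\,\big(F(\Lambda_1,r,\ln\theta)+O(\ln\ln W_2)\big).$$

For the lower bound, the adversary cannot pad. Instead, it reveals a demand curve from the top down, while keeping the option of treating everything revealed as the cheap part of a curve with a larger scale. A *profile* $T$ describes a continuum of items, with weight $T(p)\,dp$ at densities in $[p,p+dp]$.

**Lemma 3.** *Let $f$ be positive and nonincreasing on $[0,1]$, and zero beyond 1. Let $g:[0,\infty)\to[0,1]$ be nondecreasing, and suppose that*
$$e^{-z}f(ye^{-z})\ge f(y)\qquad\text{whenever }0\le z\le x\text{ and }g(x)<y\le1.\tag{4}$$
*Fix $r\ge0$, $0<H<\infty$ and $\zeta>0$. Put $\hat g(x)=0$ for $x\le r$ and $\hat g(x)=g(x-r)$ for $x>r$. There is a random process, with finitely many outcomes and finitely many batches of items, such that:*

1. *The final profile is $Af(p/M)/M$, where $1\le A\le e^r$ and $1\le M\le e^H$.*
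2. *Every online algorithm has expected value at most 1, even if it sees each batch in full and packs fractionally.*
3. $\mathbb E[M]\ge\Phi(\hat g,H)-\zeta$.

The same functional $\Phi$ thus appears in both bounds. A truncated exponential profile makes them match.

**Theorem 3 (Optimality).** *For every $\varepsilon\in(0,1]$, every randomized algorithm, even one that packs fractionally, has competitive ratio at least*
$$F(\Lambda_1,r,\ln\theta)-O(\ln\ln W_2)$$
*on $\varepsilon$-log-concave instances with $W\in[W_1,W_2]$.*

Letting $\varepsilon\to0$ in Theorems 2 and 3 gives (1).

## Predicted Total Weight

Formula (1) describes predictions with a known error bound. When the error $\eta=|\ln(W/\hat W)|$ is unknown, we randomize among algorithms, as Wu, Bao, and Zhou (2025) do.

**Theorem 4 (Graceful Degradation).** *Let $\hat W\ge16$ and $\lambda\in(0,1)$. In the small-item limit, one randomized algorithm has all of the following ratios:*

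1. *$\big(\sqrt{(\pi/2)\ln\hat W}+O(\ln\ln\hat W)\big)/\lambda$ on log-concave instances with $\eta\le1$.*
2. *$O\big((\sqrt{\ln\hat W}+\eta)\ln^2(2+\eta)\big)/(1-\lambda)$ on all log-concave instances with $W\ge1$.*
3. *$2(1+\ln\theta)/(1-\lambda)$ on arbitrary instances, provided that $\theta<\infty$.*

## Heavy-Tailed Demand

For $\xi\in(0,1)$, call demand *$\xi$-regular* if Definition 1 holds with convexity of $\bar D^{-\xi}$ in place of log-concavity. This is the $(1-\xi)$-strong regularity of Cole and Roughgarden (2014). It permits tails of order $p^{-1/\xi}$, and log-concavity is its limit as $\xi\to0$.

**Theorem 5 (Heavy Tails).** *Fix $\xi\in(0,1)$ and let $\theta=\infty$. In the small-item limit, the optimal randomized ratio for $\xi$-regular demand with $W\in[W_1,W_2]$ is*
$$(1+\xi)\ln W_2\pm O_\xi(\ln\ln W_2),$$
*whatever the value of $W_1$.*

For each fixed $\xi\in(0,1)$, the exact total weight is therefore no better than an upper bound, to leading order. Within this family of conditions, the quadratic gain occurs only for log-concave demand.

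## Sampled Values in Adversarial Order

Let $n$ nonnegative values be drawn independently from an unknown MHR distribution, that is, one for which $\Pr[v\ge p]$ is log-concave. An adversary sees the values, but not the algorithm's coins, and chooses their order. The algorithm knows $n$ and may keep $k$ values. We compare its expected total with the expected sum of the $k$ largest values.

**Theorem 6 (Selection without a Prior).** *For all $k\ge1$ and $n\ge16k$, the optimal randomized ratio in this model is*
$$\sqrt{\tfrac\pi2\ln\tfrac nk}\ \pm\ O\big(\ln\ln\tfrac nk\big).$$

## Conclusion

For small items with log-concave demand and unbounded densities, knowing the total weight rather than an upper bound on it lowers the optimal ratio from about $\ln W$ to about $\sqrt{(\pi/2)\ln W}$. A coarse forecast suffices, and a descending price with one random parameter attains the bound. The second-order term remains open, as do ordinary regular demand ($\xi=1$) and the extension to several resources.

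## Appendix: Complete Proof for DPA

### Proof of Theorem 1

Let $U_i$ be the minimum of $U$ and all the values $V_u/b(t_u)$ with $u\le i$ and $b(t_u)>0$. By Definition 2, $U_i\ge\mathrm{OPT}$.

Fix an optimal solution that uses only items of positive density. Let $z_i$ be the weight it takes from item $i$. For items with $z_i>0$, define
$$q_i=\min\{p_i,U_i\},\qquad x_i=\ln(U_i/q_i)\in[0,\ln\theta].$$
The value $x_i=\infty$ is possible when $\theta=\infty$. All sums involving $z_i$ range over these items.

**Step 1: the offset $X=0$.** Here $\phi_i=U_i\ge\mathrm{OPT}$. Suppose some item has $p_i>U_i$. Then the items of density at least OPT weigh less than 1 in total, since otherwise they would yield more than OPT. So every item that meets its price is accepted whole. Whether or not such an item exists, DPA earns at least
$$\sum_iz_i(p_i-q_i).\tag{5}$$

**Step 2: the final price.** Fix $X=x>0$. We always have $\phi_i\ge e^{-x}U_i$. Call an index $i$ *frozen* if $b(t_i)\gamma(x)\ge e^{-x}$. If $i$ is not frozen, then $\phi_i=e^{-x}U_i$. If $i$ is frozen, then all later indices are frozen. Their candidate prices $\gamma(x)V_j$ are nondecreasing, so $\phi_i$ is the final price.

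Let $\phi_*$ be the final price if $\gamma(x)>0$, and let $\phi_*=0$ otherwise. In either case, $\phi_i\ge\phi_*$ for all $i$.

If $\gamma(x)>0$, the knapsack is filled. To see this, take $\tau$ from Definition 2, and let $u$ be the first index with $t_u\ge\tau$. It exists because $W\ge\tau+2$, and it satisfies $t_u<\tau+1$. This index is frozen, so
$$\phi_*=\phi_u\le\gamma(x)V_u\le\gamma(x)\,\mathrm{OPT}.$$
The items from $u$ onward that meet this price weigh at least $\tau+2-t_u>1$.

Next we show that
$$\phi_*\ge h(x)\sum_{i:\,x_i>x}z_iq_i.\tag{6}$$
This is trivial if $\gamma(x)=0$. Otherwise, let $v\ge0$ be the first index with $\phi_v=\phi_*$. If $v\ge1$, then $\phi_*\ge\gamma(x)V_v$. Hence the items before $v$, if any, contribute at most $\phi_*/\gamma(x)$ to the sum. An item $i\ge v$ with $x_i>x$ has $q_i<e^{-x}U_i\le\phi_*$, so these items contribute at most $\phi_*$. Since $1+1/\gamma=1/h$, inequality (6) follows.

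**Step 3: revenue.** Let $\mathrm{Rev}(x)$ be the sum, over items, of the accepted weight times the price. It is a lower bound on the value of DPA. Put
$$J(x)=\{i:x-\Delta\le x_i\le x\},\qquad m(x)=\sum_{i\in J(x)}z_i\in[0,1].$$
If $i\in J(x)$ and $e^{-x}U_i>\phi_*$, then $i$ is not frozen. Thus $\phi_i=q_ie^{x_i-x}\le p_i$, and item $i$ meets its price.

DPA takes the first unit of weight that meets the price, and prices never increase. It therefore maximizes the total of $\phi_i-\phi_*$, counted by weight, over all packings of items that meet their prices. Also, either the knapsack is full or $\phi_*=0$. Consequently,
$$\mathrm{Rev}(x)\ge\phi_*+\sum_{i\in J(x)}z_i\big(q_ie^{x_i-x}-\phi_*\big)^+\ge(1-m(x))\,\phi_*+\sum_{i\in J(x)}z_iq_ie^{x_i-x}.\tag{7}$$

**Step 4: averaging.** Substitute (6) into (7), and integrate against $a(x-2\Delta)$ over $(0,\ln\theta+\Delta)$. The coefficient of $z_iq_i$ is
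$$\int_0^{x_i}(1-m(x))\,h(x)\,a(x-2\Delta)\,dx+\int_{x_i}^{x_i+\Delta}e^{x_i-x}a(x-2\Delta)\,dx.\tag{8}$$
Let $y(x)=\int_0^x(1-m)$. Since $\int_0^\infty m\le\Delta$, we have $x-\Delta\le y(x)\le x$. The function $h$ is nondecreasing and $a$ is nonincreasing. Substituting $y=y(x)$ therefore bounds the first integral from below by
$$\int_0^{y(x_i)}h(y)a(y)\,dy=1-a(y(x_i)).$$
In the second integral, $x-2\Delta\le y(x_i)$. That integral is thus at least $(1-e^{-\Delta})\,a(y(x_i))$, and (8) is at least $1-e^{-\Delta}$.

If $x_i=\infty$, then $\theta=\infty$, and Step 5 shows that $a$ is integrable. Hence $a(\infty)=0$, and the first integral alone is at least 1. Adding (5), we obtain
$$C\cdot\mathbb E[\mathrm{DPA}]\ge(1-e^{-\Delta})\,\mathrm{OPT}.$$

**Step 5: normalization.** Let $u(x)=\int_0^x(1-h)\le x$. Because $h=\gamma(1-h)$ and $\gamma$ is nondecreasing, $\int_0^xh\ge\int_0^{u(x)}\gamma$. Therefore
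$$\int_0^{\ln\theta}a=\int_0^{\ln\theta}ha+\int_0^{\ln\theta}(1-h)a\le1+\Phi,$$
and $C\le\Phi+2\Delta+2$. The competitive ratio is at most
$$(\Phi+2\Delta+2)\Big(1+\frac1{\Phi+2}\Big)\le\Phi+2\Delta+5,$$
where we used $\Delta\le\Phi+2$.

**Step 6: indivisible items.** No item is cut if all weights equal $1/k$. In general, a cut item completes a full knapsack and has the lowest price among the accepted items. Dropping it and stopping loses at most an $\varepsilon$ fraction of the revenue. It does not affect (5), because no item is cut when that bound is positive.

For arbitrary weights, simulate DPA and toss a fair coin in advance. On heads, pack the items it accepts whole. On tails, pack only the cut item, in full. This retains at least half of the expected value. ∎

### Proof of Lemma 1

Let $\sigma=\mathrm{OPT}/\Lambda$ and $p^*=\sigma\ln W$. Suppose that $\bar D(p_0)<We^{-p_0/\sigma}$ for some $p_0\in(0,p^*]$. Log-concavity and $\bar D(0)=W$ then give $\bar D(p)<We^{-p/\sigma}$ for all $p\ge p_0$. By (2),
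$$\mathrm{OPT}<p^*+\int_{p^*}^\infty We^{-p/\sigma}\,dp=\sigma\Lambda=\mathrm{OPT},$$
a contradiction. Hence $D(p)\ge We^{-p/\sigma}-1$ for $p\le p^*$. For larger $p$, the right side is negative. ∎

### Proof of Lemma 2

Put $d=W_1^{2/3}$, $s_0=\frac14\ln W_1$ and $x_0=r+\ln(2\kappa_1\kappa_2)$. Choose $W_0$ so that $s_0\ge1$ and $W_1^{3/4}\ge4d+6$ whenever $W_1\ge W_0$. Define
$$b(t)=\frac{(t-d-1)^+}{W_2\kappa_2},\qquad \gamma(x)=\begin{cases}0,&x<x_0+1,\\ \min\{x-x_0,\,s_0\}/\kappa_1,&x\ge x_0+1.\end{cases}$$

**Condition 1.** Let $w(S)=t>d+1$, and put $y=b(t)\le1$. By (3), the items of density below $y\,\mathrm{OPT}$ weigh at most $W_2\kappa_2y+d=t-1$. So $S$ contains a unit of weight with density at least $y\,\mathrm{OPT}$. For $t\le d+1$, the condition is trivial.

**Condition 2.** Let $x\ge x_0+1$ and $s=\kappa_1\gamma(x)\in[1,s_0]$. Set $\tau=W_1e^{-s}-d-2$. Since $\gamma(x)\le1$, inequality (3) gives $D(\gamma(x)\,\mathrm{OPT})\ge\tau+2$. Moreover, $W_1e^{-s}\ge4d+6$, so
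$$b(\tau)\gamma(x)\ge\frac{W_1e^{-s}}{2W_2\kappa_2}\cdot\frac1{\kappa_1}=e^{-s-x_0}\ge e^{-x}.$$

**The ratio.** For $s\ge0$, we have $\gamma(x_0+1+s)\ge\min\{s,s_0\}/\kappa_1$. At $x=x_0+1+s$, the integrand of $\Phi$ is therefore at most $e^{-s^2/(2\kappa_1)}$ when $s\le s_0$, and at most $e^{-(s-s_0)s_0/\kappa_1}$ afterwards. Thus
$$\Phi\le F(\kappa_1,x_0+1,\ln\theta)+\kappa_1/s_0\le F(\kappa_1,r,\ln\theta)+O(\ln\Lambda_2).$$
In particular, $\Phi=O(\Lambda_2)$, so $c$ satisfies a bound of the same form. ∎

### Proof of Theorem 2

Suppose first that $W_1\ge W_0$. For $y\in[0,1]$,
$$We^{-\Lambda y}=e^{-y}W^{1-y}\ge W_1e^{-\Lambda_1y}\qquad\text{and}\qquad We^{-\Lambda y}\ge W-W_2\Lambda_2y.$$
Lemma 1 therefore gives (3) with $\kappa_j=\Lambda_j$. Lemma 2 and Theorem 1 prove the claim.

Instances with $W\le W_0$ are handled separately. Next Fit packs all their items online into at most $2W_0+1$ unit bins. Keeping one bin, chosen uniformly in advance, is $O(1)$-competitive. This settles the case $W_2\le W_0$.

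If $W_1<W_0<W_2$, choose between this rule and DPA for $[W_0,W_2]$, with probabilities proportional to their ratios. The resulting ratio is at most the sum of the two. Replacing $W_1$ by $W_0$ changes $F$ by $O(1)$. ∎

## Complete Proof for Optimality

### Proof of Lemma 3

Let $\delta=H/N$ for a large integer $N$, and let $J=\lfloor r/\delta\rfloor$. Put $g_j=0$ for $j\le J$ and $g_j=g((j-J)\delta)$ for $j>J$.

**The process.** Rounds are numbered downward, $j=N,N-1,\ldots,0$. We maintain a scale $M_j$ and a ceiling $Y_j\in[g_jM_j,M_j]$, starting from $M_N=Y_N=1$. After round $j\ge1$, one of two moves occurs:

- *Raise:* $M_{j-1}=Y_{j-1}=e^\delta M_j$.
- *Hold:* $M_{j-1}=M_j$ and $Y_{j-1}=g_jM_j$.

Choose their probabilities so that $Y_{j-1}$ has conditional mean $Y_j$. Then $Y_N,\ldots,Y_0$ is a martingale. Once it reaches 0, it stays there and the scale no longer changes.

Define the target profile
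$$T_j(p)=e^{(J-j)^+\delta}\,f(p/M_j)/M_j.$$
If $Y_j=0$, round $j$ releases nothing. Otherwise, it releases just enough to make the cumulative profile equal $T_j$ on $(g_jM_j,M_j]$.

**Validity.** We check that, when $Y_j>0$, the profile released before round $j$ is at most $T_j$. At each $p$, that profile is either 0 or $T_i(p)$ for some $i>j$ with $g_i<p/M_i\le1$.

If $j\ge J$, then $M_j=e^zM_i$ with $0\le z\le(i-J)\delta$, and (4) gives $T_j(p)\ge T_i(p)$. If $j<J$, then $g_{j+1}=0$, so the preceding move was a raise. Since $f$ is nonincreasing, $T_j\ge T_{j+1}$, and the claim follows by induction.

The last round with $Y_j>0$ has $g_j=0$ and $M_j=M_0$. It therefore completes the profile $T_j$. This proves part 1 with $M=M_0$.

**The algorithm.** Every item released in round $j$ has density at most $Y_j$. This is clear in the first round and after a raise. After a hold with $Y_j>0$, we have $j\ge J$ and $T_j=T_{j+1}$, and everything above $g_{j+1}M_j=Y_j$ has already been released.

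Let $u_j$ be the weight accepted in round $j$. It depends only on the history through that round and on the algorithm's coins. Hence
$$\mathbb E[\mathrm{ALG}]\le\sum_j\mathbb E[u_jY_j]=\sum_j\mathbb E[u_jY_0]\le\mathbb E[Y_0]=1.\tag{9}$$

**The scale.** Put $\ell_j=(e^\delta-1)/(e^\delta-g_j)$. Starting from $\alpha_0=1$ and $\beta_0=0$, define
$$\alpha_j=(1-\ell_jg_j)\,\alpha_{j-1},\qquad \beta_j=\beta_{j-1}+\ell_j\alpha_{j-1}.$$
Direct substitution shows that, after either move,
$$\alpha_{j-1}M_{j-1}+\beta_{j-1}Y_{j-1}=\alpha_jM_j+\beta_jY_{j-1}.$$
Thus $\alpha_jM_j+\beta_jY_j$ is a martingale, and
$$\mathbb E[M_0]=\alpha_N+\beta_N\ge\beta_N=\sum_{j=1}^N\ell_j\prod_{1\le i<j}(1-\ell_ig_i).\tag{10}$$

We have $\ell\le\ell_j\le1$, where $\ell=1-e^{-\delta}$. Replacing every $\ell_j$ by $\ell$ cannot increase the sum in (10). To verify this, set $B_{N+1}=B'_{N+1}=0$ and
$$B_j=\ell+(1-\ell g_j)B_{j+1},\qquad B'_j=\ell_j+(1-\ell_jg_j)B'_{j+1}.$$
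Since $g_j$ is nondecreasing in $j$, downward induction gives $g_jB_{j+1}\le1$ and $g_jB_j\le1$. A second downward induction then gives
$$B'_j\ge B_{j+1}+\ell_j(1-g_jB_{j+1})\ge B_j.$$
So $\mathbb E[M_0]\ge B'_1\ge B_1$.

Finally, $\ell=\delta+O(\delta^2)$, and the step functions $x\mapsto g_{\lceil x/\delta\rceil}$ converge to $\hat g$ almost everywhere as $N\to\infty$. By bounded convergence,
$$B_1=\sum_{j=1}^N\ell\prod_{1\le i<j}(1-\ell g_i)\longrightarrow\Phi(\hat g,H).$$
This proves part 3. ∎

### Proof of Theorem 3

The claim is trivial if $W_2$ is bounded by a constant, or if $\theta<2\Lambda_2$. Otherwise, replace $W_1$ by $\max\{W_1,\Lambda_2^2\}\le W_2$. This only shrinks the class of instances, and it changes $F$ by $O(\ln\Lambda_2)$.

Let $\kappa=\ln(W_1/\Lambda_2)\ge1$, and take
$$f(y)=\frac{W_1\kappa e^{-\kappa y}}{1-e^{-\kappa}}\qquad(0\le y\le1).\tag{11}$$
Its total weight is $W_1$. Its demand curve is proportional to $e^{-\kappa y}-e^{-\kappa}$ on $[0,1]$, and is log-concave. Since $f\ge\Lambda_2$ on $[0,1]$, each final profile in Lemma 3 has optimum at least $(1-1/\Lambda_2)M$. Its total weight lies in $[W_1,W_2]$.

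For this $f$, condition (4) reads $\kappa y(1-e^{-z})\ge z$. Because $(1+z)(1-e^{-z})\ge z$, it holds with $g(x)=\min\{1,(1+x)/\kappa\}$. Then $\hat g(x)\le(x-r+1)^+/\kappa$, so
$$\Phi(\hat g,H)\ge F(\kappa,r-1,H).$$

If $\theta<\infty$, take $H=\ln((\theta-1)/\Lambda_2)$ and replace each density $p$ by $L(1+\Lambda_2p)\in[L,U]$. The demand curve remains log-concave, and every algorithm has expected value at most $L(1+\Lambda_2)$. As $\zeta\to0$, the ratio of the expected optimum to the expected online value is at least
$$\frac{\Lambda_2-1}{\Lambda_2+1}\,F(\kappa,r-1,H)\ge F(\Lambda_1,r,\ln\theta)-O(\ln\Lambda_2).$$
Here we used the Lipschitz bounds on $F$ and the estimate $F=O(\Lambda_2)$. If $\theta=\infty$, leave the densities unchanged and let $H\to\infty$.

It remains to pass to finite instances. Cut each batch into consecutive density intervals of weight at most $\varepsilon'/(N+1)$, where $\varepsilon'\le\varepsilon$. Replace each piece by one item at its lowest density. At most one piece per batch straddles any given density, so $\bar D-\varepsilon'\le D\le\bar D$. The resulting instances are $\varepsilon$-log-concave.

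The bound on the algorithm still holds, and by (2) the loss in OPT vanishes as $\varepsilon'\to0$. A worst-case ratio is at least the ratio of expectations, which completes the proof. ∎

## Complete Proofs for the Extensions

### Proof of Theorem 4

Choose an algorithm at random as follows.

- With probability $\lambda$, use Theorem 2 with the interval $[\hat W/e,\,e\hat W]$.
- For each $j\ge1$, with probability $(1-\lambda)/(2j(j+1))$, use Theorem 2 with the interval $[\max\{1,\hat We^{-2^j}\},\ \hat We^{2^j}]$.
- With the remaining probability $(1-\lambda)/2$, use the classical $(1+\ln\theta)$-competitive algorithm, or reject everything if $\theta=\infty$.

The first and last choices give parts 1 and 3. For part 2, take the least $j\ge1$ with $2^j\ge\eta$. Its interval contains $W$, its algorithm has ratio $O(\sqrt{\ln\hat W}+\eta)$, and $j(j+1)=O(\ln^2(2+\eta))$. ∎

### Proof of Theorem 5

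**Upper bound.** Let $p^*=(1-\xi)\,\mathrm{OPT}$ and $\sigma=p^*/W^\xi$. Suppose that $\bar D(p_0)<W(1+p_0/\sigma)^{-1/\xi}$ for some $p_0\in(0,p^*]$. Convexity gives $(W/\bar D(p))^\xi>1+p/\sigma$ for all $p\ge p_0$, so $\bar D(p)<(p^*/p)^{1/\xi}$ there. By (2), $\mathrm{OPT}<p^*/(1-\xi)=\mathrm{OPT}$, a contradiction. Hence, for $0\le y\le1-\xi$,
$$D(y\,\mathrm{OPT})+1\ge\Big(W^{-\xi}+\frac y{1-\xi}\Big)^{-1/\xi}\ge W-\frac{yW_2^{1+\xi}}{\xi(1-\xi)}.$$
As in Lemma 2, the last bound gives Condition 1 with
$$b(t)=\xi(1-\xi)(t-2)^+/W_2^{1+\xi}.$$

Let $y_0=(1-\xi)/12$. If $W\ge12^{1/\xi}$, the middle bound gives $D(y_0\,\mathrm{OPT})\ge5$. Set $\gamma(x)=y_0$ for $x\ge-\ln(y_0b(3))$, and $\gamma(x)=0$ before that point. Condition 2 then holds with $\tau=3$, and
$$\Phi\le(1+\xi)\ln W_2+O_\xi(1).$$
Apply Theorem 1, and handle smaller $W$ by the bin rule in the proof of Theorem 2.

**Lower bound.** It suffices to take $W=W_2$ large and $r=0$. Put $\sigma=(\Lambda/W)^\xi$ and
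$$f(y)=B(1+y/\sigma)^{-1-1/\xi}\qquad(0\le y\le1),$$
where $B\ge W/(\xi\sigma)$ makes the total weight $W$. Then $f(1)=\Omega_\xi(\Lambda)$, so every final profile has optimum at least $(1-O_\xi(1/\Lambda))M$.

With $u=1+y/\sigma$, the demand curve is proportional to $u^{-1/\xi}-K$ for a constant $K>0$. Thus $\bar D^{-\xi}$ is proportional to $u(1-Ku^{1/\xi})^{-\xi}$. This is a nonnegative combination of the convex functions $u^{1+j/\xi}$, $j\ge0$, so demand is $\xi$-regular.

Let $\nu=\Lambda^{-2}$ and
$$H=(1+1/\xi)\ln\frac{\nu}{2\sigma}=(1+\xi)\ln W-O_\xi(\ln\Lambda).$$
We verify (4) for $g=\nu$ on $[0,H]$ and $g=1$ afterwards. Write $\psi(y)=yf(y)$. For $\nu<y\le1$ and $y'=ye^{-z}$ with $0\le z\le H$, we need $\psi(y')\ge\psi(y)$. If $y'\ge\sigma$, this holds because $\psi$ decreases on $[\sigma,1]$. Otherwise,
$$\psi(y')\ge2^{-1-1/\xi}Bye^{-H}=By(\sigma/\nu)^{1+1/\xi}\ge\psi(y).$$
Finally, $\Phi(\hat g,H)\ge H-\nu H^2/2=H-O_\xi(1)$. Apply Lemma 3 and discretize as in Theorem 3. ∎

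### Proof of Theorem 6

Give every item weight $1/k$, and use its sampled value as its density. Then $W=n/k$, and OPT is the average of the $k$ largest samples. We may assume that $W$ is large, since the bin rule handles bounded $W$.

**Upper bound.** The cumulative hazard is convex. Its generalized inverse $Q$ is therefore concave, nondecreasing and nonnegative, and the samples can be written as $Q(E_i)$ with independent standard exponentials $E_i$. Let
$$Z=\frac1k\sum_i(E_i-\ln W)^+.$$
Then $\mathbb E[Z]=1$ and $\mathbb E[Z^2]\le3$. The average of the $k$ largest $E_i$ is at most $\ln W+Z$. Jensen's inequality and concavity give
$$\mathrm{OPT}\le Q(\ln W+Z)\le(1+Z)\,Q(\ln W).\tag{12}$$

Let $G$ be the event that $Z\le\sqrt\Lambda$ and that, for every $s\ge0$, the fraction of indices with $E_i\ge s$ is at least $e^{-s}-W^{-1/3}$. An empirical distribution function of $n$ samples deviates from the true one by more than $t$, at some point, with probability at most $2e^{-2nt^2}$ (Massart 1990). Together with Markov's inequality for $Z^2$, this gives $\Pr[G^c]=O(1/\Lambda)$.

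Put $\kappa=\Lambda+\sqrt\Lambda$. On $G$, we have $Q(\kappa y)\ge yQ(\kappa)\ge y\,\mathrm{OPT}$ for $y\in[0,1]$. Hence
$$D(y\,\mathrm{OPT})\ge We^{-\kappa y}-W^{2/3}.$$
This implies (3) with $W_1=W_2=W$ and $\kappa_1=\kappa_2=\kappa$. On $G$, and for every order, DPA therefore has ratio at most $\sqrt{\pi\Lambda/2}+O(\ln\Lambda)$.

On $G$, at least $k$ indices have $E_i\ge\frac14\ln W$. Thus $\mathbb E[\mathrm{OPT}]=\Omega(Q(\ln W))$. By (12) and the Cauchy–Schwarz inequality,
$$\mathbb E[\mathrm{OPT}\cdot\mathbf 1_{G^c}]=O(\Lambda^{-1/2})\,\mathbb E[\mathrm{OPT}].$$
The event $G^c$ consequently adds only $O(1)$ to the ratio.

**Lower bound.** Run the process of Lemma 3 with the profile (11), with $W_1=W_2=W$ and $r=0$. Let $\mu_j$ be the measure released in round $j$, and let $|\mu_j|$ be its total weight. Independently assign each of the $n$ items to round $j$ with probability $|\mu_j|/W$, and draw its value from $\mu_j/|\mu_j|$. Present the items round by round, in random order within each round.

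Given the path of the process, the values are i.i.d. from a truncated exponential distribution on $[0,M]$, which is MHR. Their order can be generated as a randomized function of those values. Each path therefore defines a valid distribution and adversary.

The total weight is $W$ on every path. So, given the path, the law of what is shown through round $j$ depends only on $\mu_N,\ldots,\mu_j$. The samples reveal nothing further about future moves, and (9) remains valid.

Since $f\ge\Lambda$ on $[0,1]$, the number of samples above $(1-\Lambda^{-1/2})M$ is, given the path, binomial with mean at least $k\sqrt\Lambda$. By Chebyshev's inequality, it is below $k$ with probability $O(\Lambda^{-1/2})$. Hence
$$\mathbb E[\mathrm{OPT}]\ge\big(1-O(\Lambda^{-1/2})\big)\,\mathbb E[M].$$
For large $H$ and small $\zeta$, the calculation in Theorem 3 shows that this is at least $\sqrt{\pi\Lambda/2}-O(\ln\Lambda)$. Since $\mathbb E[\mathrm{ALG}]\le1$, some path forces the claimed ratio. ∎
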